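# On the Learning Behavior of Adaptive Networks with Order-Preserving Combination Rules: Small Step-Size Limits With and Without Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents combine their iterates linearly, the Perron vector of the combination matrix determines what an adaptive network learns. This work identifies what replaces that vector for medians, trimmed means, and all other coordinatewise rules that preserve order and commute with shifts and positive scalings. We assume a fixed network whose combination step alone reaches agreement, Lipschitz updates that are i.i.d. over time with finite fourth moments, and a small constant step-size $\mu$. Over $O(1/\mu)$ iterations, the agents follow a centralized differential equation within $O(\sqrt\mu)$, and its velocity is the value of a mean-payoff game. Under Byzantine attack the equation becomes a control system: every attack follows a controlled path, and every controlled path is followed by some attack. If this system is contracting, the statements hold for all time. Without attack we then obtain the limit point and, under differentiability there, the first-order steady-state error.

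The theory exposes a defect of these rules. In dimension three or more, every such network that discards outliers diverges on some strongly convex quadratic problem with a common minimizer, even without noise or attackers. Shared random rotations remove this defect when there is no attack and the noise is additive and isotropic.

## I. INTRODUCTION

An adaptive network alternates between two operations. Each agent corrects its estimate with fresh local data, and then merges the result with the estimates of its neighbors. For linear merging, Chen and Sayed [1], [2] showed that the network acts as a single learner. After a short agreement phase, all agents follow one centralized recursion, in which their updates are weighted by the Perron vector of the combination matrix. This recursion gives the limit point, the learning rate and the steady-state error. For gradient updates, the limit point is Pareto optimal.

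A linear rule allows one faulty agent to move the whole network. Resilient designs therefore use medians or trimmed means. The available theory for heterogeneous agents encloses the iterates in a region, such as a ball or the convex hull of the local minimizers. It does not say which point is selected, or which parts of the region an attacker can reach. The difficulty is that these rules cannot be linearized at agreement. They are scale-invariant, so differences of order $\mu$ among the agents decide whose data are retained, however small $\mu$ is.

This article answers both questions for coordinatewise, order-preserving rules on a fixed network, as $\mu\to0$. We assume that the combination step reaches agreement and that the updates are Lipschitz and i.i.d. over time with finite fourth moments. The results are as follows.

1. The network under attack is equivalent to a control system whose dimension is that of a single agent (Theorem 1). Over $O(1/\mu)$ iterations this requires no convexity. It holds for all time if the control system is contracting.
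2. In the contracting case without attack, the three learning phases of [1] persist. The Perron average is replaced by a game value. If this value is differentiable at the limit point, all agents share a steady-state error that we determine to first order (Theorem 2).
3. For noiseless networks without attack in dimension at least three, Pareto optimality and stability hold for all strongly convex problems only if the game value is linear. No rule that discards outliers has this property (Theorem 3).
4. Without attack and with additive isotropic noise, shared random rotations make the effective update a convex combination of the local gradients, in every dimension (Theorem 4).

The analysis rests on a restart argument. Order-preserving rules do not amplify perturbations, so resetting all agents to a common value costs only their current disagreement. The network therefore splits in time into nearly independent blocks. We do not need the disagreement process to be ergodic, or the noise to have a density.

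**Notation.** A network array $y=(y_1,\dots,y_N)$ has entries $y_k\in\mathbb R^M$, and a superscript $m$ selects a coordinate. The array with all entries equal to $x$ is $\mathbf 1x$. The indicator vector of a set $I$ is $\mathbf 1_I$. We write $|\cdot|$ for the largest absolute entry, $\|\cdot\|$ for the Euclidean norm, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The disagreement is $\operatorname{osc}(y)=\max_{k,l}|y_k-y_l|$. The relation $\preceq$ and the addition of a scalar act entrywise. Constants $C$ may depend on the problem and on a fixed horizon $\tau$. They never depend on $\mu$, the iteration, the attack or the control.

## II. PROBLEM FORMULATION

### A. Diffusion with Order-Preserving Rules

**Definition 1 (Monotone rule).** A map $F:\mathbb R^N\to\mathbb R^N$ is a monotone rule if
$$
y\preceq z\ \Rightarrow\ F(y)\preceq F(z),\qquad F(ay+c)=aF(y)+c\quad(a\ge0,\ c\in\mathbb R).
$$
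It acts on network arrays one coordinate at a time.

The definition gives at once (see also [3])
$$
|F(y)-F(z)|\le|y-z|,\qquad \min_l y_l\le F_k(y)\le\max_l y_l. \tag{1}
$$

We consider $N$ honest agents and two monotone rules $F^-\preceq F^+$. The iterates obey
$$
\psi_{k,i}=w_{k,i-1}-\mu\,\hat s_{k,i}(w_{k,i-1}), \tag{2}
$$
$$
F^-(\psi_i)\preceq w_i\preceq F^+(\psi_i). \tag{3}
$$
Here $\hat s_{k,i}$ is a random update vector, such as a stochastic gradient. Unequal step-sizes can be absorbed into it.

An *attack* is any way of selecting $w_i$ in (3) using all information up to and including time $i$. An attack is *extreme* if, at each time and in each coordinate, it selects $F^+$ for all agents or $F^-$ for all agents. The case *without attack* is $F^-=F^+=F$.

**Example 1.** Linear diffusion corresponds to $F(y)=A^Ty$, with $A$ left-stochastic.

In trimmed-mean diffusion, each agent has at least $2f+1$ in-neighbors, of which at most $f$ are attackers. It discards the $f$ largest and $f$ smallest received values, and averages the rest with its own. The rule $F^+$ results when the attackers send values above all honest ones, and $F^-$ when they send values below. By monotonicity, all other messages lead to (3), even if different agents receive different messages. Extreme attacks require only broadcasts.

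Medians with a minority of attacking inputs fit the model in the same way.

### B. Relation to Prior Work

Exact small step-size descriptions are available for linear rules [1], [2], with recent refinements in [4]. For trimmed rules and scalar costs, Sundaram and Gharesifard [5] confine the iterates to the convex hull of the honest minimizers. Su and Vaidya [6] confine them to the minimizers of a family of weighted costs. Vector results give statistical rates for identically distributed data [7], or convergence to a neighborhood [8], [9]. To our knowledge, the limit point for heterogeneous agents and the exact set of attainable paths have not been identified for general networks.

The closest general framework is the nonlinear gossip of Mathkar and Borkar [10], who derive a limiting equation under differentiability conditions. Medians and trimmed means are not differentiable at agreement, and here the limiting equation depends on the law of the noise. For a single server, the bias of the median and its modification by noise were studied in [11].

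Several ingredients come from elsewhere:

- The agreement criterion of Lemma 1 is a version of conditions in [12]–[14].
- Growth rates of order-preserving maps belong to nonlinear Perron–Frobenius theory [15]. Random versions are studied in [16], [17], and related games in [18].
- Averaging over blocks is classical in stochastic approximation and control [19], [20].
- The loss of Pareto optimality of coordinatewise medians in dimension three is known in location theory [21].
- The rotation average in Theorem 4 extends the projection median [22], whose representation as a weighted average appears in [23].

## III. MODELING ASSUMPTIONS

**Assumption 1 (Agreement).** There are $n_0\ge1$ and $\rho\in(0,1)$ such that every sequence with $F^-(y_{i-1})\preceq y_i\preceq F^+(y_{i-1})$ satisfies $\operatorname{osc}(y_{n_0})\le\rho\operatorname{osc}(y_0)$. We put $r=\rho^{1/n_0}$.

This plays the role of primitivity in [1]. When agents keep some weight on their own values, it is a combinatorial condition.

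**Lemma 1 (Criterion for agreement).** Let $F^\pm(y)=ay+(1-a)G^\pm(y)$, where $0<a<1$ and $G^\pm$ are monotone rules. Assumption 1 holds if and only if there are no disjoint nonempty sets $I,J$ with $F^+(\mathbf 1_I)=1$ on $I$ and $F^-(-\mathbf 1_J)=-1$ on $J$.

*Proof:* See Appendix A. ∎

For trimmed means, the criterion says that, given two disjoint nonempty sets of honest agents, one contains an agent with at least $f+1$ honest in-neighbors outside its own set.

**Assumption 2 (Update vectors).** The tuples $\hat s_i=(\hat s_{1,i},\dots,\hat s_{N,i})$ satisfy
$$
|\hat s_{k,i}(0)|\le\ell_i,\qquad|\hat s_{k,i}(w)-\hat s_{k,i}(w')|\le\ell_i|w-w'|,\qquad\mathbb E\ell_i^4<\infty .
$$
The pairs $(\hat s_i,\ell_i)$ are identically distributed, and each is independent of the history $\mathcal F_{i-1}$.

Agents may have different costs and correlated data. In its dependence on time, this assumption is stronger than the martingale condition in [1]. Some strengthening is needed, because a nonlinear rule responds to the whole law of the noise.

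**Definition 2 (Frozen network).** For a fixed $w\in\mathbb R^M$, evaluate all updates at $w$ and set
$$
y_0^\pm=0,\qquad y_i^\pm=F^\pm\big(y_{i-1}^\pm-\hat s_i(w)\big),\qquad Y_T^\pm(w)=y^\pm_{1,T}. \tag{4}
$$

**Lemma 2 (Velocity and covariance).** Under Assumptions 1–2, the limits
$$
b^\pm(w)=\lim_{T\to\infty}\frac{\mathbb EY_T^\pm(w)}T,\qquad R^\pm(w)=\lim_{n\to\infty}\frac{\operatorname{Cov}Y_{2^n}^\pm(w)}{2^n}
$$
exist. The functions $b^-\preceq b^+$ are Lipschitz, and $R^\pm$ are continuous. For either sign,
$$
|\mathbb EY_T(w)-Tb(w)|\le C(1+|w|), \tag{5}
$$
$$
\|Y_T(w)-\mathbb EY_T(w)\|_4\le C\sqrt T\,(1+|w|), \tag{6}
$$
$$
|T^{-1}\operatorname{Cov}Y_T(w)-R(w)|\le CT^{-1/2}(1+|w|)^2\qquad(T=2^n). \tag{7}
$$

*Proof:* See Appendix B. ∎

A *control* is a measurable function $u:[0,\infty)\to[0,1]^M$. The *reference system* is
$$
\frac{d\bar w}{dt}=b^{u(t)}(\bar w),\qquad b^u=b^-+\operatorname{diag}(u)(b^+-b^-). \tag{8}
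$$
Its solution from $x$ is denoted by $\Phi_t^u(x)$. Without attack the control has no effect, and we write $b$, $R$ and $\Phi_t$.

The last assumption is used only for infinite horizons. It corresponds to the strong monotonicity of the aggregate update in [1].

**Assumption 3 (Contracting reference).** There are $C_0,\lambda>0$ such that $|\Phi_t^u(x)-\Phi_t^u(x')|\le C_0e^{-\lambda t}|x-x'|$ for all $u,t,x,x'$.

**Example 2.** Under Assumptions 1–2, Assumption 3 holds in each of the following cases.

(a) *Linear rule.* Let $F(y)=A^Ty$ with Perron vector $\theta$, and let $\sum_k\theta_k\mathbb E\hat s_{k,i}$ be strongly monotone. The centroid $\sum_k\theta_ky_{k,T}$ is a sum of i.i.d. terms. Hence $b=-\sum_k\theta_k\mathbb E\hat s_{k,i}$ and $R=\operatorname{Cov}(\sum_k\theta_k\hat s_{k,i})$, as in [1], [2].

(b) *Any rule, with updates that differ by offsets.* Let $\hat s_{k,i}(w)=s(w)-\xi_{k,i}$, where $s$ is strongly monotone and the $\xi_{k,i}$ may have different means. Since the rules commute with shifts, $b^\pm(w)=-s(w)+c^\pm$ for constant vectors $c^\pm$.

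(c) *Any rule, with diagonally dominant updates.* Suppose that, almost surely, $\hat s^m_{k,i}(w)-\hat s^m_{k,i}(w')\ge\lambda|w-w'|$ whenever $(w-w')^m=|w-w'|$. This covers scalar or separable losses that are $\lambda$-strongly convex for each sample. By (4), the same inequality holds for $-b^u$. The distance $|\cdot|$ between two solutions of (8) therefore decays at rate $\lambda$.

## IV. LEARNING BEHAVIOR

### A. Overview of Main Results

Without attack and under Assumptions 1–3, the learning process has three phases.

- **Transient Phase I.** The disagreement falls at rate $r$ to a level of order $\mu$.
- **Transient Phase II.** The agents move together along $d\bar w/dt=b(\bar w)$, with $t=\mu i$.
- **Steady state.** The agents fluctuate, with mean-square error $O(\mu)$, around the solution of
$$
b(w^o)=0. \tag{9}
$$

Under attack, the single velocity $b(w)$ widens to the box between $b^-(w)$ and $b^+(w)$. To leading order, the attackers can choose any velocity in this box and can do nothing else.

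### B. The Game That Replaces the Perron Vector

Consider one coordinate of trimmed-mean diffusion without attack. Place a token on agent 1 at time $T$. When the token is at agent $k$ at time $i$, a maximizer deletes $f$ in-neighbors of $k$, and a minimizer deletes $f$ more. The token moves to an agent $l$ drawn uniformly from $k$ and its remaining in-neighbors. The maximizer receives $-\hat s^m_{l,i}(w)$, and the time decreases by one. Both players see all the data.

Recursion (4) is the dynamic programming equation of this game, so coordinate $m$ of $b(w)$ is its long-run value per move. General monotone rules have a similar interpretation, through the identity $F_k(y)=\min_z\max_l\,[F_k(z)+y_l-z_l]$.

Without noise, $b(w)=\chi(-s_1(w),\dots,-s_N(w))$ coordinatewise, where
$$
\chi(g)=\lim_{T\to\infty}y_{1,T}/T,\qquad y_0=0,\quad y_i=F(y_{i-1}+g). \tag{10}
$$
The functional $\chi$ preserves order and commutes with shifts and nonnegative scalings.

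An order-preserving, shift-commuting map with an orbit of bounded disagreement has an additive eigenvector [15]. By Lemma 5 in Appendix A, there is thus an $x$ with $F(x+g)=x+\chi(g)$. For medians of an odd number of inputs, this reads $x_k+\chi(g)=x_{l(k)}+g_{l(k)}$ for selected inputs $l(k)$. Summing around a cycle of $l(\cdot)$ shows that $\chi(g)$ is the average of $g$ on that cycle. For scalar strongly convex costs, the limit point of a noiseless median network therefore minimizes the total cost along one directed cycle, possibly a self-loop.

The value $\chi(g)$ can differ from the value on which the rule itself agrees. For $F(y)=(\max\{y_1,y_2\},y_1)$ and $g=(0,1)$, the iterates $F^n(g)$ agree on $1$, while $\chi(g)=1/2$.

## V. STUDY OF ERROR DYNAMICS

In this section Assumptions 1–2 hold, $\mu\le1$, and the horizon $\tau$ is fixed. For an initial array $w_0$, put
$$
x=w_{1,0},\qquad\Delta=\operatorname{osc}(w_0),\qquad S=1+|x|+\Delta .
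$$
The constants below do not depend on $w_0$. The lemmas can therefore be applied conditionally, starting from any time.

**Lemma 3 (One block).** For every attack and $\mu i\le\tau$,
$$
\|w_i\|_4\le CS,\qquad\|\operatorname{osc}(w_i)\|_4\le C(r^i\Delta+\mu S),\qquad\|w_i-\mathbf 1x\|_4\le\Delta+C\mu iS. \tag{11}
$$
If $\mu T\le\tau$, there is a random $\varepsilon\ge0$ with $\|\varepsilon\|_4\le C(\Delta+\mu^2T^2S)$ such that
$$
\mu Y_T^-(x)-\varepsilon\preceq w_{1,T}-x\preceq\mu Y_T^+(x)+\varepsilon. \tag{12}
$$
In a coordinate where the attack selects $F^+$ throughout, $w_{1,T}-x$ is within $\varepsilon$ of $\mu Y_T^+(x)$. The same holds for $F^-$ and $Y_T^-$. Without attack, the network $y_i$ frozen at $x$ satisfies
$$
\|w_i-\mathbf 1x-\mu y_i\|_4\le C\Big(\Delta+\mu^2T\max_{l\le T}\|y_l\|_4\Big),\qquad i\le T. \tag{13}
$$

*Proof:* See Appendix C. ∎

**Lemma 4 (One window).** For every attack there is a random control $u$ such that
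$$
\|w_i-\mathbf 1\Phi^u_{\mu i}(x)\|_4\le C(\Delta+\sqrt\mu\,S),\qquad\mu i\le\tau. \tag{14}
$$
Conversely, for every deterministic control there is an extreme attack for which (14) holds.

*Proof:* See Appendix D. ∎

## VI. TRANSIENT ANALYSIS

From here on, $\mu$ is sufficiently small and constants may depend on the initial state.

### A. What Attackers Can Do

**Theorem 1 (Equivalence with the reference system).** Let Assumptions 1–2 hold, and let all honest agents start at $x$. Fix $\tau>0$.

(a) For every attack there is a random control $u$ such that
$$
\|w_{k,i}-\Phi^u_{\mu i}(x)\|_4\le C\sqrt\mu\qquad\text{for all }k\text{ and }i\le\tau/\mu. \tag{15}
$$

(b) For every deterministic control $u$ there is an extreme attack for which (15) holds.

(c) Under Assumption 3, both statements hold for all $i\ge0$, with one constant $C$.

*Proof:* See Appendix E. ∎

Thus attackers obtain no additional limiting paths by tailoring messages to individual agents or by hiding within the noise. The theorem also turns worst-case questions into optimal control problems, as in the next result.

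**Corollary 1 (Worst-case displacement).** In Example 2(b), let $s(w)=Hw$ with $H$ positive definite, and let the agents start at zero. For every $d\in\mathbb R^M$, uniformly in $k$ and $i$,
$$
\sup_{\text{attacks}}\mathbb E\,d^Tw_{k,i}=\int_0^{\mu i}\max_{c^-\preceq c\preceq c^+}d^Te^{-Ht}c\;dt+O(\sqrt\mu).
$$

*Proof:* The solutions of (8) are $\int_0^te^{-Ht'}c(t-t')\,dt'$ with $c^-\preceq c(\cdot)\preceq c^+$. Maximize under the integral and apply Theorem 1(c). ∎

### B. Limit Point and Mean-Square Performance

**Theorem 2 (Learning without attack).** Let Assumptions 1–3 hold without attack, and let $w_0$ be arbitrary. Then (9) has a unique solution $w^o$, and $F^n(w_0)$ converges to an array $\mathbf 1c$. For all $i$ and $k$,
$$
\|\operatorname{osc}(w_i)\|_4\le C(r^i+\mu),\qquad\|w_{k,i}-\Phi_{\mu i}(c)\|_4\le C(r^i+\sqrt\mu). \tag{16}
$$
Suppose also that $b$ is differentiable at $w^o$, with Jacobian $-H$. Then $HX+XH^T=R(w^o)$ has a unique solution $X$, and for every agent
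$$
\limsup_{i\to\infty}\big|\mathbb E(w_{k,i}-w^o)(w_{k,i}-w^o)^T-\mu X\big|=o(\mu). \tag{17}
$$

*Proof:* See Appendix F. ∎

For an illustration, take Example 2(b) with $s(w)=Hw$, $H$ symmetric, and independent $\xi_{k,i}\sim\mathcal N(0,\sigma^2I)$. The network average of the noise passes through $F$ unchanged and is independent of the deviations from it. Hence $R=\sigma^2(1/N+\nu_F)I$ for some $\nu_F\ge0$ that depends only on $F$. The mean-square error about $w^o$ is
$$
\tfrac12\mu\sigma^2(1/N+\nu_F)\operatorname{Tr}H^{-1}+o(\mu).
$$
The term $1/N$ is the centralized performance, and $\nu_F$ is the first-order price of the rule.

### C. Pareto Optimality and Stability

For linear rules, strong convexity of the individual costs implies Assumption 3 and Pareto optimality of $w^o$. We now determine when convexity still gives Pareto optimality and stability.

**Theorem 3 (A threshold at dimension three).** Let Assumption 1 hold without attack, and let the updates be exact gradients $\nabla J_k$. The following are equivalent.

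(a) For all strongly convex costs with Lipschitz gradients, every zero of $b$ is Pareto optimal.

(b) For all strongly convex quadratic costs with a common minimizer, the network converges to that minimizer for all sufficiently small $\mu$.

(c) Either $M=1$; or $M=2$ and $\chi$ is odd; or $\chi$ is linear.

If (c) fails, there are fixed costs as in (b) and an open set of common initial values from which the iterates grow exponentially, for every sufficiently small $\mu$.

*Proof:* See Appendix G. ∎

**Corollary 2 (Discarding outliers permits divergence).** In the setting of Theorem 3, let $N\ge2$ and $M\ge3$. Suppose that each agent ignores a single deviating neighbor, that is, $F_l(\mathbf 1_{\{k\}})=0$ for all $l\ne k$. Then (a) and (b) fail. This applies to trimmed means with $f\ge1$ and to medians over at least three agents.

*Proof:* With $g=\mathbf 1_{\{k\}}$ in (10), all agents other than $k$ stay at zero. The disagreement is bounded, so $\chi(\mathbf 1_{\{k\}})=0$ for every $k$. Since $\chi(\mathbf 1)=1$, the functional is not linear. ∎

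### D. Recovery by Random Rotations

The failure arises because different coordinates listen to different agents. To correct it, divide time into blocks of $T=\lceil\mu^{-1/3}\rceil$ iterations. In each block, the agents draw a fresh uniformly distributed orthogonal matrix $Q$ from shared randomness and use
$$
w_i=Q^TF(Q\psi_i), \tag{18}
$$
where $Q$ acts on each agent's vector. Each agent still sends one vector per iteration and screens its inputs by the same rule.

**Theorem 4 (Pareto optimality restored).** Let Assumption 1 hold without attack. Let $\hat s_{k,i}(w)=\nabla J_k(w)+v_{k,i}$, with Lipschitz gradients. Assume that the noise arrays are i.i.d. over time, have finite fourth moments, and have a law invariant under a common orthogonal transformation. Then there is a Lipschitz field
$$
b_{\rm rot}(w)=-\sum_kp_k(w)\nabla J_k(w),\qquad p_k(w)\ge0,\quad\sum_kp_k(w)=1, \tag{19}
$$
whose flow $\Phi^{\rm rot}$ describes strategy (2), (18). From a common initial value $x$,
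$$
\|w_{k,i}-\Phi^{\rm rot}_{\mu i}(x)\|_4\le C\mu^{1/3},\qquad i\le\tau/\mu .
$$
If the costs are strongly convex, every zero of $b_{\rm rot}$ is Pareto optimal. If they also share a minimizer $w^o$, then $\limsup_i\mathbb E\|w_{k,i}-w^o\|^2=O(\mu^{2/3})$.

*Proof:* See Appendix H. ∎

## VII. CONCLUSION

Under agreement and i.i.d. Lipschitz updates, a network with a coordinatewise monotone rule behaves as one learner for small step-sizes. Its velocity is a game value, and attackers can vary this velocity within a precisely determined box. With a contracting reference and no attack, this description gives the limit point and, under differentiability, the first-order error. It also shows that convexity does not protect outlier-rejecting rules beyond dimension two.

The results concern a fixed network. They do not cover the geometric median or norm clipping. For the rotated strategy, we have not determined the paths attainable under attack, nor proved convergence to a single point when the local minimizers differ.

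## APPENDIX A: AGREEMENT AND PROOF OF LEMMA 1

**Lemma 5 (Disagreement).** Under Assumption 1, if $F^-(z_{i-1}+g_i)\preceq z_i\preceq F^+(z_{i-1}+g_i)$, then
$$
\operatorname{osc}(z_i)\le Cr^i\operatorname{osc}(z_0)+C\sum_{l=1}^ir^{i-l}|g_l|.
$$

*Proof:* Fix $j$ and put $y_j=z_j$. For $i>j$, let $y_i$ be the entrywise nearest point to $z_i$ in the box between $F^-(y_{i-1})$ and $F^+(y_{i-1})$. By (1), $|z_i-y_i|\le|z_{i-1}-y_{i-1}|+|g_i|$. The disagreement of $y_i$ never increases, and it contracts by $\rho$ in $n_0$ steps. For $n\le n_0$, therefore,
$$
\operatorname{osc}(z_{j+n})\le\rho^{\lfloor n/n_0\rfloor}\operatorname{osc}(z_j)+2\sum_{l=j+1}^{j+n}|g_l|.
$$
Iterating proves the claim. ∎

*Proof of Lemma 1.* Suppose that $I,J$ exist. Let $y$ take values in $[-1,1]$, with $y=1$ on $I$ and $y=-1$ on $J$. Then $2\cdot\mathbf 1_I-1\preceq y\preceq1-2\cdot\mathbf 1_J$. Hence $F^+(y)=1$ on $I$ and $F^-(y)=-1$ on $J$, so an admissible sequence can keep disagreement 2 forever.

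Conversely, suppose that no such sets exist, and take $y$ with minimum 0 and maximum 1. Let $I_n$ be the set where $(F^+)^n(y)=1$. The self-weight gives $I_{n+1}\subseteq I_n$. For some $\delta>0$ we have $(F^+)^n(y)\preceq1-\delta+\delta\mathbf 1_{I_n}$. Thus $I_{n+1}=I_n$ forces $F^+(\mathbf 1_{I_n})=1$ on $I_n$. It follows that either $I_N$ is empty, or $I_0$ contains a nonempty set $I$ as in the lemma.

The same reasoning applies to the set where $(F^-)^n(y)=0$. The two initial sets are disjoint, so
$$
\max(F^+)^N(y)-\min(F^-)^N(y)<1 .
$$
By continuity and compactness, the left side is at most some $\rho<1$. Every admissible sequence lies between these two orbits. Shifting and scaling gives Assumption 1. ∎

## APPENDIX B: PROOF OF LEMMA 2

We use Burkholder's inequality [24] in the following form. For martingale differences $D_l$,
$$
\Big\|\max_{j\le n}\Big|\sum_{l\le j}D_l\Big|\Big\|_4\le C\Big(\sum_{l\le n}\|D_l\|_4^2\Big)^{1/2}. \tag{20}
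$$

Fix a sign and put $a=1+|w|$. Lemma 5 gives $\|\operatorname{osc}(y_T)\|_4\le Ca$. At time $T$, replace $y_T$ by $\mathbf 1Y_T$. By (1), this changes all later values by at most $\operatorname{osc}(y_T)$. Hence
$$
\|Y_{T+T'}-Y_T-Y'_{T'}\|_4\le Ca, \tag{21}
$$
where $Y'_{T'}$ is a copy of $Y_{T'}$ that is independent of $Y_T$.

In each coordinate, $\mathbb EY_T+Ca$ is therefore subadditive and $\mathbb EY_T-Ca$ is superadditive. Fekete's lemma gives the limit $b$ and the bound (5).

Replacing the data at time $l$ by an independent copy changes $Y_T$ by at most $(\ell_l+\ell_l')a$. The Doob martingale of $Y_T$ thus has increments of fourth norm at most $Ca$. Inequality (20) gives (6).

From (21) and (6),
$$
|\operatorname{Cov}Y_{2T}-2\operatorname{Cov}Y_T|\le C\sqrt T\,a^2.
$$
Dividing by $2T$ and summing over successive doublings gives the limit $R$ and the bound (7).

Finally, (1) gives $|Y_T(w)-Y_T(w')|\le|w-w'|\sum_{l\le T}\ell_l$. Hence $b$ is Lipschitz, and $R$ is a locally uniform limit of continuous functions. Induction gives $y_i^-\preceq y_i^+$, so $b^-\preceq b^+$. ∎

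## APPENDIX C: PROOF OF LEMMA 3

By (1),
$$
1+|w_i|\le(1+\mu\ell_i)(1+|w_{i-1}|),\qquad|w_i-\mathbf 1x|\le|w_{i-1}-\mathbf 1x|+\mu\ell_i(1+|w_{i-1}|).
$$
Since $\ell_i$ is independent of $w_{i-1}$, these inequalities give the first and third bounds in (11). Lemma 5 gives the second.

The arrays $z_i^\pm=\mathbf 1x+\mu y_i^\pm$ satisfy $z_i^\pm=F^\pm(z_{i-1}^\pm-\mu\hat s_i(x))$. Define
$$
\varepsilon_i=\Delta+\mu\sum_{l\le i}\ell_l|w_{l-1}-\mathbf 1x|.
$$
If $w_{i-1}\preceq z_{i-1}^++\varepsilon_{i-1}$, then $\psi_i\preceq z_{i-1}^+-\mu\hat s_i(x)+\varepsilon_i$, and so $w_i\preceq z_i^++\varepsilon_i$. The lower bound is symmetric. This proves (12) with $\varepsilon=\varepsilon_T$, whose norm is bounded using (11). In a coordinate where $w_i=F^+(\psi_i)$ throughout, the same induction also gives $w_i\succeq z_i^+-\varepsilon_i$. The case of $F^-$ is identical.

Without attack, let $\delta_i=\|w_i-z_i\|_4$. By (1),
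$$
\delta_i\le\delta_{i-1}+C\mu\big(\delta_{i-1}+\mu\|y_{i-1}\|_4\big),\qquad\delta_0\le\Delta .
$$
Iterating gives (13). ∎

## APPENDIX D: PROOF OF LEMMA 4

Take $T=\lceil\mu^{-1/2}\rceil$ and $h=\mu T$. Let $x_j=w_{1,jT}$ for $jh\le\tau$. Compute $\mu Y_T^\pm(x_j)$ from the data of block $j$, and subtract its conditional mean to obtain $\zeta_j^\pm$. These are martingale differences, with $\|\zeta_j^\pm\|_4\le C\mu\sqrt T\,S$. By Lemmas 2 and 3,
$$
hb^-(x_j)+\zeta_j^--e_j\preceq x_{j+1}-x_j\preceq hb^+(x_j)+\zeta_j^++e_j, \tag{22}
$$
where $e_j\ge0$ and $\|e_j\|_4\le C(r^{jT}\Delta+\mu S)$. Put
$$
\eta=\sum_je_j+2\max_\pm\max_j\Big|\sum_{l<j}\zeta_l^\pm\Big|.
$$
There are at most $\tau/h$ complete blocks. Thus (20) gives $\|\eta\|_4\le C(\Delta+\sqrt\mu S)$.

On $[0,\tau]$, all solutions of (8) from $x$ have size and speed at most $CS$. By (11), it suffices to prove (14) for agent 1 at the block boundaries.

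*From an attack to a control.* Set $z_0=x$. Let $z_{j+1}$ be the entrywise nearest point to $x_{j+1}$ in the box between $z_j+hb^-(x_j)$ and $z_j+hb^+(x_j)$. Then $z_{j+1}=z_j+hb^{u_j}(x_j)$ for some $u_j\in[0,1]^M$.

Suppose that $x_j^m>z_j^m$, and let $l<j$ be the last index with $x_l^m\le z_l^m$. From $l$ to $j$, the sequence $z^m$ always takes the upper endpoint. Summing the upper bound in (22) gives $x_j^m-z_j^m\le\eta$. The other sign is symmetric, so $|x_j-z_j|\le\eta$.

Use the control $u_j$ on $[jh,(j+1)h)$, and any control after the last complete block. With $\bar w_j=\Phi^u_{jh}(x)$,
$$
|z_{j+1}-\bar w_{j+1}|\le(1+Ch)|z_j-\bar w_j|+Ch\eta+Ch^2S .
$$
Hence $|x_j-\bar w_j|\le C(\eta+hS)$, as required.

*From a control to an attack.* Put $\delta_j=x_j-\Phi^u_{jh}(x)$. During block $j$, select $F^-$ in coordinate $m$ if $\delta_j^m>0$, and $F^+$ otherwise. By Lemma 3, the increment in that coordinate is within $e_j$ of the corresponding entry of $hb^\pm(x_j)+\zeta_j^\pm$. In particular,
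$$
|\delta_{j+1}-\delta_j|\le Ch(S+|\delta_j|)+\eta. \tag{23}
$$
The reference velocity is at least $b^-$. So whenever $\delta_j^m>0$,
$$
\delta_{j+1}^m-\delta_j^m\le Ch|\delta_j|+Ch^2S+(\zeta_j^-)^m+e_j. \tag{24}
$$

On a run of indices where $\delta^m>0$, apply (23) to the entering step and (24) to the later steps. Runs where $\delta^m\le0$ are treated symmetrically, and the first run starts from $\delta_0=0$. We obtain
$$
|\delta_j|\le C(\eta+hS)+Ch\sum_{l<j}|\delta_l|.
$$
The discrete Gronwall inequality completes the proof. ∎

## APPENDIX E: PROOF OF THEOREM 1

Parts (a) and (b) are Lemma 4 with $\Delta=0$.

For (c), choose $\tau_0$ with $C_0e^{-\lambda\tau_0}\le1/4$, and use windows of $n_1=\lceil\tau_0/\mu\rceil$ iterations. For small $\mu$ we have $r^{n_1}\le\mu$. Let $x_q,\Delta_q,S_q$ be the quantities of Section V at the start of window $q$. Apply Lemma 4 conditionally in each window. For (a), concatenate the resulting controls. For (b), use the appropriate piece of the given control, starting from $x_q$.

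Over one window, $|\Phi^u_t(0)|\le C$. Assumption 3, (11) and (14) therefore give
$$
\|x_{q+1}\|_4\le\tfrac14\|x_q\|_4+C+C\|\Delta_q\|_4+C\sqrt\mu\|S_q\|_4,\qquad\|\Delta_{q+1}\|_4\le C\mu\|S_q\|_4 .
$$
For small $\mu$, induction yields $\|S_q\|_4=O(1)$ and $\|\Delta_q\|_4=O(\mu)$, uniformly in $q$.

The discrepancy $E_q=\|x_q-\Phi^u_{q\mu n_1}(x)\|_4$ then satisfies
$$
E_{q+1}\le\tfrac14E_q+C\sqrt\mu .
$$
So $E_q=O(\sqrt\mu)$. Assumption 3 and (14) extend the bound to the interior of each window.

This argument needs only the initial bounds $\|S_0\|_4=O(1)$, $\|\Delta_0\|_4=O(\mu)$ and $E_0=O(\sqrt\mu)$. ∎

## APPENDIX F: PROOF OF THEOREM 2

*Limit point.* The map $\Phi_{\tau_0}$ is a contraction, so it has a unique fixed point. It commutes with every $\Phi_t$, so this point is fixed by the whole flow. It is therefore the unique zero of $b$.

*Transient phases.* In each coordinate, the ranges of $F^n(w_0)$ are nested intervals of length at most $Cr^n$. This gives the limit $\mathbf 1c$. For $i\le i_1=\lceil\log\mu/\log r\rceil$, (1) and (11) give $\|w_i-F^i(w_0)\|_4\le C\mu i$. Also $|\Phi_{\mu i}(c)-c|\le C\mu i$. This proves (16) up to time $i_1$. At that time the initial bounds of Appendix E hold, and its argument together with (11) proves (16) afterwards.

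*Stability of the Jacobian.* By differentiability at $w^o$ and Gronwall's inequality,
$$
a^{-1}\big(\Phi_t(w^o+az)-w^o\big)\to e^{-Ht}z\qquad(a\downarrow0).
$$
Assumption 3 thus makes $-H$ Hurwitz. The Lyapunov equation has the unique solution $X=\int_0^\infty e^{-Ht}R(w^o)e^{-H^Tt}dt$. Moreover, $|(I-hH)^n|\le Ce^{-\lambda'hn}$ for some $\lambda'>0$ and all small $h$.

*Steady state.* Let $T$ be a power of two in $[\mu^{-2/3},2\mu^{-2/3})$. Put $h=\mu T$, $x_j=w_{1,jT}$ and $\tilde x_j=x_j-w^o$. For all large $j$, (16) gives $\|\tilde x_j\|_4\le C\sqrt\mu$ and $\|\operatorname{osc}(w_{jT})\|_4\le C\mu$.

Since $|b(x_j)|\le C|\tilde x_j|$, Lemmas 2 and 5 show that the network frozen at $x_j$ satisfies
$$
\max_{l\le T}\|y_l\|_4\le C(\sqrt T+T\sqrt\mu)\le C\sqrt T .
$$
The error in (13) is thus $O(\mu+\mu^2T^{3/2})=O(\mu)$. With $\zeta_j$ defined as in Appendix D, (5) gives
$$
\tilde x_{j+1}=(I-hH)\tilde x_j+\zeta_j+\delta_j,\qquad\|\delta_j\|_2\le h\|b(x_j)+H\tilde x_j\|_2+C\mu .
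$$

For every $\epsilon>0$ there is a $C_\epsilon$ such that, for all $z$,
$$
|b(w^o+z)+Hz|\le\epsilon|z|+C_\epsilon|z|^2,\qquad|R(w^o+z)-R(w^o)|\le\epsilon+C_\epsilon|z|^2 .
$$
The second bound uses the continuity of $R$ and its quadratic growth, which follows from (6). Since $\mu/h\le\mu^{2/3}$, these bounds and (7) give, uniformly for large $j$,
$$
\|\delta_j\|_2=h\cdot o(\sqrt\mu),\qquad\mathbb E\zeta_j\zeta_j^T=\mu h\,[R(w^o)+o(1)].
$$

Now unroll the recursion. The initial term vanishes as $j\to\infty$, and the $\delta_j$ contribute $o(\sqrt\mu)$ in second norm. The $\zeta_j$ are orthogonal, so their contribution has covariance
$$
\mu h\sum_{n\ge0}(I-hH)^nR(w^o)(I-hH^T)^n+o(\mu)=\mu X+o(\mu).
$$
Finally, by (13), every iterate in block $j$ is within $O(\mu\sqrt T)=o(\sqrt\mu)$ of $x_j$ in fourth norm. This proves (17). ∎

## APPENDIX G: PROOF OF THEOREM 3

We show that each statement is equivalent to
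$$
\chi(g)\in\operatorname{conv}\{g_1,\dots,g_N\}\qquad\text{for all }g_1,\dots,g_N\in\mathbb R^M. \tag{25}
$$

*Statement (c) implies (25).* For $M=1$, monotonicity places $\chi(g)$ between the smallest and largest $g_k$. A linear $\chi$ has nonnegative weights that sum to one.

Let $M=2$ with $\chi$ odd, so that $\chi$ commutes with all real scalings. Given $d\in\mathbb R^2$, put $c=\max_kd^Tg_k$. Then $d^1g^1\preceq-d^2g^2+c$. Applying $\chi$ gives $d^T\chi(g)\le c$. Since $d$ is arbitrary, (25) follows.

*Property (25) implies (c).* If $M\ge2$, the points $(a_k,-a_k,0,\dots)$ lie on a line, so (25) makes $\chi$ odd. If $M\ge3$, the points $(a_k,a_k',a_k+a_k',0,\dots)$ lie in a plane, so $\chi$ is additive. Together with homogeneity, this makes it linear.

*Equivalence with (a).* Under (25), a zero of $b$ satisfies $\sum_kp_k\nabla J_k=0$ for some probability vector $p$. It is the unique minimizer of $\sum_kp_kJ_k$, and hence Pareto optimal.

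If (25) fails, shift the $g_k$ so that $\chi(g)=0$ lies outside their convex hull. For $J_k(w)=\frac12\|w-g_k\|^2$ we have $b(w)=-w$. The projection of its zero onto the convex hull is strictly better for every agent.

*A window estimate.* Take $J_k(w)=\frac12w^TH_kw$. The network and the reference are both positively homogeneous. By rescaling, $S$ may be replaced by $|x|+\Delta$ in (11) and (14). Over a window of $\lceil\tau/\mu\rceil$ iterations, of duration $t\in[\tau,\tau+1]$, we obtain for small $\mu$
$$
\|x'-\Phi_t(x)\|\le C(\Delta+\sqrt\mu\|x\|),\qquad\Delta'\le C\mu(\|x\|+\Delta), \tag{26}
$$
where primes denote the final values.

*Property (25) implies (b).* We have $w^Tb(w)\le-\lambda\|w\|^2$ for some $\lambda>0$. Choose $\tau$ with $e^{-\lambda\tau}\le1/4$. By (26), the quantity $\|x\|+\Delta/\sqrt\mu$ is at least halved in each window when $\mu$ is small. The rescaled form of (11) controls the intermediate times.

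*Failure of (25) implies divergence.* Choose a unit vector $d$ with $d^Tg_k<d^T\chi(g)$ for all $k$. After a common shift, we may assume that $\chi(g)=\epsilon d$ for a small $\epsilon>0$, and that $d^Tg_k<0$ for all $k$. Put
$$
H_k^0=-\frac{g_kg_k^T}{d^Tg_k},\qquad b_0(w)=\chi(-H_1^0w,\dots,-H_N^0w).
$$
Then $-H_k^0d=g_k$, so $b_0(d)=\epsilon d$. Let $L>0$ be a Euclidean Lipschitz constant of $b_0$. With $P=I-dd^T$, define
$$
H_k=H_k^0+2LP .
$$
Both terms are positive semidefinite, and $d^TH_k^0d>0$. Hence $H_k$ is positive definite. Since $\chi$ commutes with shifts, $b(w)=b_0(w)-2LPw$.

Write $w=\alpha d+z$ with $z\perp d$. For $\alpha>0$ we have $\|b_0(w)-\epsilon\alpha d\|\le L\|z\|$. Along the reference flow, almost everywhere,
$$
\frac{d}{dt}\|z\|\le-L\|z\|,\qquad\frac{d}{dt}(\alpha-\|z\|)\ge\epsilon\alpha\ge\epsilon(\alpha-\|z\|).
$$
Choose $\tau$ with $e^{\epsilon\tau}\ge8$. If $\|z(0)\|\le\alpha(0)/2$ and $\alpha(0)>0$, then $\alpha(t)\ge4\alpha(0)$ and $\|z(t)\|\le\alpha(0)/2$ for $t\ge\tau$.

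Suppose that the network starts a window at $x=\alpha d+z$, with $\|z\|\le\alpha/2$ and $\Delta\le\sqrt\mu\,\alpha$. For small $\mu$, the first error in (26) is at most $\alpha/2$. Therefore
$$
\alpha'\ge3\alpha,\qquad\|z'\|\le\alpha\le\alpha'/2,\qquad\Delta'\le\sqrt\mu\,\alpha'.
$$
The conditions are reproduced, and $\alpha$ at least triples in every window. This holds for every common initial value in the open cone $\|z\|<\alpha/2$. ∎

## APPENDIX H: PROOF OF THEOREM 4

*The field.* For $g\in\mathbb R^N$, let $\beta(g)$ be the velocity of the scalar recursion $y_i=F(y_{i-1}+g-v_i^1)$, where $v_i^1$ collects the first coordinates of the noise. It exists by Lemma 2. It preserves order and commutes with shifts, so it is Lipschitz.

Fix $w$, and put $g_k=-\nabla J_k(w)$ and $\varphi(z)=\beta(z^Tg_1,\dots,z^Tg_N)$. Define
$$
b_{\rm rot}(w)=M\,\mathbb E[q\,\varphi(q)],\qquad q\text{ uniform on the unit sphere}.
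$$
This field is Lipschitz in $w$. By the divergence theorem for Lipschitz functions, it equals the average of $\nabla\varphi$ over the unit ball.

For all $z$ and $d$, we have $\varphi(z+d)-\varphi(z)\le\max_kd^Tg_k$. Hence $\nabla\varphi$ lies in $\operatorname{conv}\{g_k\}$ wherever it exists, and so does its average. This proves (19). Pareto optimality of the zeros follows as in Appendix G.

*One block.* In the coordinates of a block, the updates $Q\hat s_{k,i}(Q^T\cdot)$ satisfy Assumption 2 with bounds uniform in $Q$. Put $h=\mu T$ and
$$
x_j=w_{1,jT},\qquad D_j=\max_{k,l}\|w_{k,jT}-w_{l,jT}\|,\qquad a_j=\big\|1+\|x_j\|+D_j\big\|_4 .
$$
For small $\mu$ we have $r^T\le\mu$. Then (11) gives
$$
\|D_{j+1}\|_4\le C\mu a_j,\qquad\|x_{j+1}-x_j\|_4\le C\|D_j\|_4+Cha_j .
$$
Thus $a_j\le Ca_0$ for $jh\le\tau$.

Let $q_m^T$ be row $m$ of $Q$. Given $Q$, the noise in rotated coordinate $m$ has the law of $v_i^1$. The frozen velocity in that coordinate is therefore $\varphi(q_m)$, evaluated with $w=x_j$. Moreover, $\mathbb E\sum_mq_m\varphi(q_m)=b_{\rm rot}(x_j)$. Since $h^2=O(\mu)$, (5) and (12) give
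$$
x_{j+1}=x_j+hb_{\rm rot}(x_j)+\zeta_j+\delta_j .
$$
Here the $\zeta_j$ are martingale differences with $\|\zeta_j\|_4\le Cha_0$, and $\|\delta_j\|_4\le C(\|D_j\|_4+\mu a_0)$.

*One window.* Sum over at most $\tau/h$ blocks. Inequality (20), Gronwall's inequality and (11) give
$$
\|w_i-\mathbf 1\Phi^{\rm rot}_{\mu i}(x_0)\|_4\le CD_0+C(\sqrt h+1/T)a_0\le C(D_0+\mu^{1/3}a_0).
$$
With $D_0=0$, this is the finite-horizon claim.

*Steady state.* If the costs are $\lambda$-strongly convex with common minimizer $w^o$, (19) gives
$$
\|\Phi_t^{\rm rot}(x)-w^o\|\le e^{-\lambda t}\|x-w^o\|.
$$
Choose windows made of complete blocks, long enough that $|x-w^o|$ contracts by a factor of four along the flow. As in Appendix E, the state stays bounded and the disagreement stays $O(\mu)$, in fourth norm. The fourth-norm distance $E_q$ from $w^o$ at the start of window $q$ then satisfies $E_{q+1}\le E_q/4+C\mu^{1/3}$. Hence $\limsup_qE_q=O(\mu^{1/3})$, and the window estimate extends this to all agents and times. ∎
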